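# Predictive Parity for All Weights: The Sample Complexity of Multi-Objective Mitigation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems commonly rank by a weighted sum of $K$ model scores, with weights that are retuned after the models have been calibrated. DiCiccio, Hsu, Yu, Nandy and Basu gave a transformation that ensures predictive parity for every choice of weights, and observed that estimating it suffers from the curse of dimensionality. We determine how much data the goal itself requires. To reach parity within $\varepsilon$ at all weights, while adding at most $\varepsilon^2$ to the squared error at any weight,
$$\Theta\left(\varepsilon^{-3}+\varepsilon^{-2}\log\binom{K+\lceil\varepsilon^{-2}\rceil}{K}\right)$$
users are necessary and sufficient. The constants are absolute, no smoothness is assumed, and the records of a user may be arbitrarily dependent. In contrast, deterministic transformations need $(c/\varepsilon)^{K+2}$ users. Adding one random number to all $K$ scores closes this gap up to a factor $\log(1/\varepsilon)$.

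## 1 Introduction

Predictive parity asks that a score carry the same meaning in every group. In large systems, the score that drives decisions is a composite $w\cdot S$ of predictions $S=(S_1,\dots,S_K)$ for outcomes $Y=(Y_1,\dots,Y_K)$. The weights $w$ change with experiments and product decisions, so a fairness guarantee should survive a change of weights.

DiCiccio et al. [1] posed this problem. They showed that calibrating each model separately does not calibrate the composite. They also showed that replacing $S$ by $E(Y\mid S,G)$, where $G$ is the group, works for every $w$. That replacement is a $K$-dimensional regression, and they note that its estimation deteriorates rapidly with $K$. This leaves open whether the curse of dimensionality belongs to their solution or to the problem.

We answer this question with three contributions.

1. **The exact sample complexity.** We find the number of users needed for parity at all weights, up to absolute constants, for every $K$ and every small $\varepsilon$. Up to about $1/(\varepsilon\log(1/\varepsilon))$ objectives cost no more than one. For large $K$ the cost grows only logarithmically.
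2. **The role of randomness.** The curse is unavoidable for deterministic transformations, and for any transformation that enforces the joint calibration condition of [1]. A deterministic map followed by one common random shift escapes it. The shift need not change any ranking.
3. **Testing after the weights are tuned.** With a suitable kernel, the user-level Nadaraya–Watson estimator of [1] measures the parity gap of the shifted scores at all weights at once.

Section 2 states the problem and the main theorem. Sections 3 and 4 treat testing and mitigation. Section 5 treats deterministic rankings and marginal outcomes, Section 6 gives the lower bounds, and Section 7 concludes. Proofs are in the appendix.

**Related Work:** For one score, Hu, Tian and Yang [2] show that online recalibration with error $\varepsilon$ and excess loss $\varepsilon^2$ takes $\Theta(\varepsilon^{-3})$ rounds. Collina et al. [3] obtain the same exponent for multicalibration.

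For $K$ classes, Zhao et al. [4] achieve decision calibration with polynomially many samples. Gopalan, Hu and Rothblum [5] calibrate all one-dimensional projections against Lipschitz tests with $K^{O(1/\varepsilon)}$ samples and time. They also show that auditing joint calibration needs exponentially many samples. Fishelson and Mohri [6] achieve joint online calibration in $K^{O(1/\varepsilon)}$ rounds, without preserving the accuracy of a given model.

Our learning step adapts defensive forecasting [7] and its multivariate forms [8, 9], with quadratic tests as in [2]. Adding noise to regularize calibration error is also a known device [10, 11]. Combined with a net of the weights, these tools give an upper bound linear in $K$. To our knowledge, the logarithmic dependence on $K$, the matching lower bound and the separation from deterministic transformations are new.

## 2 Problem Statement

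We observe $M$ independent, identically distributed users. User $m$ has a group $G_m\in\{-1,+1\}$ and $n_m\ge1$ records $(S_{m,i},Y_{m,i})\in[0,1]^K\times[0,1]^K$. The records may depend on each other and on $n_m$ in any way.

Following the user-level formulation of [1], $(S,Y,G)$ denotes a uniformly chosen record of a new user. Keeping one random record per user gives an i.i.d. sample from this law. Weights range over the simplex $\mathcal W=\{w\ge0:\sum_kw_k=1\}$.

A *transformation* produces $\tilde S\in\mathbb R^K$ from $X=(S,G)$, possibly using independent randomness. It does not see $w$. The expectations below are over a new record and this randomness, with the transformation held fixed.

**Definition 1.** Let $f_w=E(w\cdot Y\mid w\cdot\tilde S,G)$. The **parity gap** at $w$ is
$$\mathrm{PP}(w)=\inf_{f\text{ nondecreasing}}E\,|f_w-f(w\cdot\tilde S)|.$$
The calibration errors and the excess loss are
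$$\mathrm{ECE}(w)=E|f_w-w\cdot\tilde S|,\qquad \mathrm{TCE}(w)=\big(E(f_w-w\cdot\tilde S)^2\big)^{1/2},$$
$$\mathrm{Loss}(w)=E(w\cdot Y-w\cdot\tilde S)^2-E(w\cdot Y-w\cdot S)^2.$$

Clearly $\mathrm{PP}\le\mathrm{ECE}\le\mathrm{TCE}$. Monotonicity of $f$ is a quantitative version of the ordering requirement in [1, Definition 2]. Without it, parity could be met vacuously by giving the groups disjoint score values. A bound on the loss excludes another trivial solution, which is to discard the scores.

**Definition 2.** A transformation is **$\varepsilon$-fair** if $\mathrm{PP}(w)\le\varepsilon$ and $\mathrm{Loss}(w)\le\varepsilon^2$ for all $w\in\mathcal W$. Let $M^*(K,\varepsilon)$ be the least $M$ for which some procedure returns an $\varepsilon$-fair transformation with probability at least $2/3$ under every population.

Throughout, $c$ and $C$ are positive absolute constants that may change between lines. We assume $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. Put
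$$\Lambda=\varepsilon^{-1}+\log\binom{K+\lceil\varepsilon^{-2}\rceil}{K}.$$

**Theorem 1.** *For every $K\ge1$ the following hold.*

*(a) $c\,\Lambda/\varepsilon^2\le M^*(K,\varepsilon)\le C\Lambda/\varepsilon^2$.*

*(b) If the transformation must be deterministic, then $(c/\varepsilon)^{K+2}$ users are necessary. The same is true for randomized transformations that must also satisfy $E|E(Y_1\mid\tilde S,G)-\tilde S_1|\le\varepsilon$.*

*(c) If the transformation must have the form $p(S,G)+\xi\mathbf 1$, with $p$ deterministic and $\xi$ an independent scalar, then $C\Lambda\varepsilon^{-2}\log(1/\varepsilon)$ users suffice.*

Part (a) has three regimes.

| Number of objectives | Order of $M^*(K,\varepsilon)$ |
|---|---|
| $K\le\varepsilon^{-1}/\log(1/\varepsilon)$ | $\varepsilon^{-3}$ |
| $\varepsilon^{-1}/\log(1/\varepsilon)\le K\le\varepsilon^{-2}$ | $\varepsilon^{-2}K\log\big(1+1/(K\varepsilon^2)\big)$ |
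| $K\ge\varepsilon^{-2}$ | $\varepsilon^{-4}\log(1+K\varepsilon^2)$ |

The sufficient condition in [1] is joint calibration, $E(Y\mid S)=S$ within each group. Even at zero error, calibration at all weights asks for less. It requires only that the residual field be divergence-free.

**Proposition 1.** *Within a group, the following are equivalent.*

*(i) $E(w\cdot Y\mid w\cdot S)=w\cdot S$ for all $w$ in a nonempty relatively open subset of $\mathcal W$.*

*(ii) The same identity holds for all $w\in\mathbb R^K$.*

*(iii) $E[\nabla\Phi(S)\cdot(Y-S)]=0$ for every $\Phi\in C^1(\mathbb R^K)$.*

This is the calibration form of a familiar fact in vector tomography [12]. For an example, let $S$ be uniform on the disc of radius $1/4$ about $s_0=(1/2,1/2)$. Let $Y-S$ be $S-s_0$ rotated by a right angle. Rotation invariance gives (iii), although $E(Y\mid S)\ne S$ almost surely.

## 3 Testing for Predictive Parity at All Weights

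### 3.1 The Kernel

Let $\kappa_0$ be the probability density proportional to
$$t\longmapsto\int_{t-1}^{t+1}\left(\frac{\sin(u/4)}{u}\right)^4du.$$
It is even and comparable to $(1+|t|)^{-4}$. Its Fourier transform is supported in $[-1,1]$.

Let $\xi$ have density $\kappa(t)=\varepsilon^{-1}\kappa_0(t/\varepsilon)$, so that $E\xi=0$ and $E\xi^2\le C\varepsilon^2$. Since the weights sum to one, adding $\xi\mathbf 1$ to the scores adds $\xi$ to every composite.

The next lemma is the main tool. It writes every shifted composite as a mixture of finitely many fixed channels.

**Lemma 1.** *There is an integer $d$ with $\varepsilon^{-2}\le d\le C\varepsilon^{-2}$ for which the following holds. Let $\mathcal I$ be the set of vectors $\nu$ of $K$ nonnegative integers with sum $|\nu|\le2d$. There are probability densities $\kappa_{\nu,s}$, indexed by $\nu\in\mathcal I$ and $s\in[0,1]^K$, with two properties.*

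*(a) For each $w\in\mathcal W$ there are numbers $\pi_w(\nu)\ge0$, of sum at most one, such that*
$$\Big\|\kappa(\cdot-w\cdot s)-\sum_{\nu\in\mathcal I}\pi_w(\nu)\kappa_{\nu,s}\Big\|_{L^1}\le\varepsilon^2\quad\text{for all }s.$$

*(b) Write $T\phi(\nu,s)=\int\phi\,\kappa_{\nu,s}$. There are finite sets $\mathcal N_1,\mathcal N_2$ of continuous functions $\mathcal I\times[0,1]^K\to[-1,1]$ with*
$$\log|\mathcal N_1|\le C\varepsilon^{-1},\qquad\log|\mathcal N_2|\le C\varepsilon^{-1}\log(1/\varepsilon).$$
*For every measurable $\phi$ with $|\phi|\le1$, the function $T\phi$ is uniformly within $\varepsilon^2$ of an element of $4\operatorname{conv}\mathcal N_1$, and also of an element of $\mathcal N_2$.*

**Remark 1.** Maurey's sampling argument [13] approximates $w\cdot s$ within about $\varepsilon$ using $\varepsilon^{-2}$ coordinates. An error of that size changes the law of the shifted composite by a constant in total variation. Lemma 1 reduces the error to $\varepsilon^2$ at the same sparsity. It does so by correcting for the sampling noise while keeping every channel nonnegative.

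### 3.2 Uniform Accuracy of the Nadaraya–Watson Estimator

Define
$$\hat a_{g,w}(t)=\frac1M\sum_{m:G_m=g}\frac1{n_m}\sum_{i=1}^{n_m}(w\cdot Y_{m,i})\,\kappa(t-w\cdot S_{m,i}).$$
Define $\hat b_{g,w}$ in the same way without the factor $w\cdot Y_{m,i}$. Their ratio is the estimator of [1]. Put
$$\widehat{\mathrm{PP}}(w)=\inf_f\sum_g\int|\hat a_{g,w}-f\,\hat b_{g,w}|,$$
where $f:\mathbb R\to[0,1]$ ranges over nondecreasing functions.

**Theorem 2.** *Let $\tilde S=S+\xi\mathbf 1$. If $M\ge C\varepsilon^{-2}(\Lambda+\log(1/\beta))$, then with probability at least $1-\beta$,*
$$\sup_{w\in\mathcal W}|\widehat{\mathrm{PP}}(w)-\mathrm{PP}(w)|\le\varepsilon.$$

Rejecting parity of the shifted composite when $\widehat{\mathrm{PP}}(w)>\varepsilon$ therefore has level $\beta$. This remains true when $w$ was tuned on the same data.

## 4 Mitigation Approaches

### 4.1 Learning Against Finitely Many Tests

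A *test* is a pair $(\psi,k)$, where $\psi(x,p)\in[-1,1]$ is measurable and $k\le K$. Fix a finite family $\mathcal F$ of tests. For each $x$, fix a nonempty closed box $B_x\subseteq[0,1]^K$ of allowed predictions. The box is the whole cube except in Section 5.

Let $(X_m,Y_m)$ be one random record of user $m$. For $m=1,\dots,M$, perform three steps.

1. Give each test a probability $\omega_m(\psi,k)\propto\exp\big(\frac1{32}\sum_{j<m}Z_j(\psi,k)\big)$. Set
$$F_m(x,p)=\sum_{(\psi,k)\in\mathcal F}\omega_m(\psi,k)\,\psi(x,p)\,\mathbf e_k.$$
2. Start at the center of $B_x$ and iterate $p\leftarrow\operatorname{Proj}_{B_x}(p+F_m(x,p)/M)$. Let $Q_m(x)$ be uniform on the first $KM^2$ iterates.
3. Set $Z_m(\psi,k)=E_{p\sim Q_m(X_m)}\big[\psi(X_m,p)(Y_m-p)_k-\tfrac18\psi(X_m,p)^2\big]$.

For a new $X$, draw $\tau$ uniformly from $\{1,\dots,M\}$ and output $P\sim Q_\tau(X)$.

**Lemma 2.** *Let $\eta(x)=E(Y\mid X=x)$, and let $\eta'(x)$ be the point of $B_x$ nearest to $\eta(x)$. Put $\rho^2=\max_kE(\eta_k(X)-\eta'_k(X))^2$. With probability at least $1-\beta$, every test satisfies*
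$$E[\psi(X,P)(Y_k-P_k)]\le\tfrac3{16}E\psi(X,P)^2+4\rho^2+\frac{1+64\log(2|\mathcal F|/\beta)}M.$$

### 4.2 Multi-Objective Mitigation

Write $x=(s,g)$. We use four kinds of functions $\psi$, each paired with every $k$. Here $g_0$ ranges over the groups, and $\nu,\nu'\in\mathcal I$ with $|\nu'|=d$.

- **T1.** $\varepsilon\,\mathbf 1\{g=g_0\}\,\chi(\nu,p)$, for $\chi\in\mathcal N_1$.
- **T2.** $\nu'\cdot(s-p)/d$.
- **T3.** $\mathbf 1\{g=g_0\}\,\chi(\nu,p)$, for $\chi\in\mathcal N_2$.
- **T4.** $\mathbf 1\{g=g_0\}\big(\max\{\chi(\nu,s),0\}-\nu'\cdot p/d\big)$, for $\chi\in\mathcal N_2$.

The transformation is $\tilde S=P+\xi\mathbf 1$.

**Theorem 3.** *(a) Use T1 and T2, with $M\ge C\varepsilon^{-2}(\Lambda+\log(1/\beta))$. With probability at least $1-\beta$, all $w\in\mathcal W$ satisfy*
$$\mathrm{ECE}(w)\le C\varepsilon,\qquad\mathrm{Loss}(w)\le C\varepsilon^2.$$

*(b) Use T1–T4, with $C\varepsilon^{-3}\log(1/\varepsilon)$ further users. Then, in addition, all $w\in\mathcal W$ satisfy $\mathrm{TCE}(w)\le C\varepsilon$ and*
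$$E(w\cdot Y-w\cdot\tilde S)^2\le\inf_{f\text{ measurable}}E\big(w\cdot Y-f(w\cdot S+\xi,G)\big)^2+C\varepsilon^2.$$

By part (b), one transformation learned without knowing $w$ is nearly as accurate as the best recalibration of the shifted composite designed for that $w$.

**Remark 2.** The same proof covers a finite family $\mathcal G$ of overlapping groups whose memberships are included in $X$. The error in each group is weighted by its probability. The additional cost is $C\varepsilon^{-2}\log|\mathcal G|$ users.

## 5 Deterministic Rankings and Marginal Outcome Fairness

Theorem 3 randomizes twice, through $P$ and through $\xi$. The first source of randomness can be removed. We confine predictions to confidence boxes and then freeze one draw for each input, following an idea of Noarov and Roth [14] for multicalibration.

**Theorem 4.** *From $C\Lambda\varepsilon^{-2}\log(1/\varepsilon)$ users one can learn a deterministic map $p$ with the following property. With probability at least $0.9$, the transformation $\tilde S=p(S,G)+\xi\mathbf 1$ has $\mathrm{ECE}(w)\le C\varepsilon$ and $\mathrm{Loss}(w)\le C\varepsilon^2$ for all $w\in\mathcal W$.*

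The guarantee concerns the law of a single record, so all candidates in one query may share $\xi$. Their ranking is then the deterministic ranking by $w\cdot p$.

For a classifier, accepting when $w\cdot\tilde S>t$ means accepting when $w\cdot p>t-\xi$. The marginal outcome of group $g$ is $E(w\cdot Y\mid w\cdot\tilde S=t,G=g)$. By Theorem 4, it differs from $t$ by at most $C\varepsilon$ on average over the joint law of score and group, whatever the weights.

## 6 Limits of Multi-Objective Mitigation

All our lower bounds use one family of populations. As in [2, 3], it hides many small independent biases.

Let $\delta=40\varepsilon$. Fix points $s_1,\dots,s_N\in[3/8,5/8]^K$ and signs $\theta\in\{\pm1\}^N$. Draw $V$ uniformly from $\{1,\dots,N\}$, and draw independent uniform signs $G$ and $U$. Given these, let $\zeta$ be a sign with mean $4\delta G\theta_V$. Set
$$S=s_V+\tfrac\delta2U\mathbf 1,\qquad Y=S+\tfrac14\zeta\mathbf 1.\tag{1}$$
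Each user has one record. Write $D=\tilde S-S$.

First, a procedure with too few users cannot move the scores far without losing accuracy.

**Lemma 3.** *Let $c_0=10^{-6}$ and $K_0\le K$. Suppose $M\delta^2\le c_0N$ and $\log(2K_0)\le c_0N$. Draw $\theta$ uniformly and run any procedure. With probability at least $3/4$, every $k\le K_0$ with $\mathrm{Loss}(\mathbf e_k)\le\varepsilon^2$ satisfies $\|D_k\|_{L^2}\le2\varepsilon$.*

Second, scores that barely move are unfair as soon as they reveal the hidden sign.

**Lemma 4.** *Suppose $\|w\cdot D\|_{L^2}\le2\varepsilon$. Let $\mathcal A$ be a $\sigma$-field with $\sigma(w\cdot\tilde S,G)\subseteq\mathcal A\subseteq\sigma(\tilde S,G)$. Suppose some $\mathcal A$-measurable sign $\hat\theta$ has $\Pr(\hat\theta\ne\theta_V)\le1/400$. Then every nondecreasing $f$ satisfies*
$$E\big|E(w\cdot Y\mid\mathcal A)-f(w\cdot\tilde S)\big|\ge5\varepsilon.$$

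It remains to count how many signs a composite can reveal. Call the points *separable on $K_0$ coordinates* if, for every $\theta$, some $w\in\mathcal W$ supported on the first $K_0$ coordinates satisfies
$$|w\cdot s_v-w\cdot s_{v'}|\ge3\delta\quad\text{whenever }\theta_v\ne\theta_{v'}.$$

**Lemma 5.** *For some $K_0\le K$, there are $N\ge c\Lambda$ points that are separable on $K_0$ coordinates, with $\log(2K_0)\le c_0N$.*

The construction combines a Kashin-type embedding [15] with the bit-extraction technique from VC theory [16].

**Remark 3.** Replacing each $Y_k$ in (1) by a Bernoulli variable with that mean changes no conditional expectation and adds no information. The lower bounds therefore hold for binary outcomes too.

## 7 Discussion

Predictive parity for every choice of weights needs a number of users that grows only logarithmically in the number of objectives. The exponential cost arises from asking for joint calibration, or from allowing no randomness at all.

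The results have three limitations. They are statistical: the procedure uses up to $(2K)^{O(\varepsilon^{-2})}$ tests, and we do not claim that it is practical. The shifted scores can leave $[0,1]$. Finally, the lower bounds are distribution-free and use finitely many score values, so smoothness assumptions could permit faster rates.

## A Proof of the Upper Bounds

We will use the inequality $\binom{K+ab}{K}\le\binom{K+b}{K}^a$ for positive integers $a,b$. It holds because a nonnegative integer vector with sum at most $ab$ splits into $a$ such vectors with sum at most $b$.

Consequently $\log|\mathcal I|\le C\Lambda$, and rescaling $\varepsilon$ by a constant changes $\Lambda$ by at most a constant factor. Also $\log K\le\Lambda$.

### A.1 Supporting results

**Proof of Lemma 1.** Let $\mathcal B$ be the space of continuous real functions $f$ with Fourier support in $[-1/\varepsilon,1/\varepsilon]$ and finite norm $\|f\|=\sup_t|f(t)|/\kappa(t)$. It is a Banach space, $\|\kappa\|=1$, and $\|f\|_{L^1}\le\|f\|$.

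*Differentiation is bounded on $\mathcal B$.* Fix a real Schwartz function $h$ whose Fourier transform equals one on $[-1,1]$. For $f\in\mathcal B$,
$$f'(t)=\varepsilon^{-1}\int f(t-\varepsilon u)h'(u)\,du.$$
We have $\kappa(t-\varepsilon u)\le C(1+|u|)^4\kappa(t)$. Hence the derivative operator $\partial$ has norm at most $\Omega=A/\varepsilon$, for an absolute constant $A\ge1$. By Taylor's formula, $e^{-a\partial}f=f(\cdot-a)$.

Put $d=\lceil8\Omega^2\rceil$. For every nonnegative integer vector $\nu$, define
$$\kappa_{\nu,s}=\prod_{k=1}^K\Big(I-\frac{s_k}d\,\partial\Big)^{\nu_k}\kappa.$$
Its integral is one, because derivatives of elements of $\mathcal B$ integrate to zero.

*Positivity.* For $0\le a\le1/d$, let
$$R_a=e^{a\partial}(I-a\partial)=I-\sum_{j\ge2}\frac{j-1}{j!}(a\partial)^j.$$
Since $a\Omega\le1$ and $\sum_{j\ge2}(j-1)/j!=1$, we have $\|R_a-I\|\le(a\Omega)^2\le1/(8d)$.

Now $\kappa_{\nu,s}$ is a translate of $\prod_kR_{s_k/d}^{\nu_k}\kappa$, and
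$$\Big\|\prod_kR_{s_k/d}^{\nu_k}\kappa-\kappa\Big\|\le e^{|\nu|/(8d)}-1.$$
For $|\nu|\le2d$ the right side is less than one, so $\kappa_{\nu,s}>0$. For every $\nu$, the same inequality gives $\|\kappa_{\nu,s}\|_{L^1}\le e^{|\nu|/(8d)}$.

*Part (a).* Let $\pi_w$ be the law of independent variables $\nu_k\sim\mathrm{Poisson}(dw_k)$. The Poisson generating function, which converges absolutely in operator norm, gives
$$\sum_\nu\pi_w(\nu)\kappa_{\nu,s}=\prod_ke^{-w_ks_k\partial}\kappa=\kappa(\cdot-w\cdot s).$$
Since $|\nu|\sim\mathrm{Poisson}(d)$, the terms with $|\nu|>2d$ have total $L^1$ norm at most
$$e^{1/4}E\,2^{|\nu|-2d}=e^{1/4}(e/4)^d\le\varepsilon^2.$$

*Part (b).* For $\nu\in\mathcal I$, expand $\kappa_{\nu,s}=\sum_j(-1)^jc_j(\nu,s)\,\partial^j\kappa$. Each $c_j$ is an elementary symmetric polynomial in nonnegative numbers of sum at most $2$. Thus $0\le c_j\le2^j/j!$.

Let $J=\lceil11\Omega\rceil$. Then $T\phi$ is uniformly within
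$$\sum_{j\ge J}\frac{(2\Omega)^j}{j!}\le2^{1-J}\le\frac{\varepsilon^2}2$$
of the span of $c_0,\dots,c_{J-1}$. Let $\mathcal U$ be the unit ball of this span in the supremum norm. Since $|T\phi|\le1$, the approximant lies in $2\mathcal U$.

For $0<\alpha\le1$, the ball $\mathcal U$ has an $\alpha$-net of size at most $(3/\alpha)^J$. Let $\mathcal N_1$ be a $1/2$-net. Successive approximation gives $\mathcal U\subseteq2\operatorname{conv}\mathcal N_1$. For $\mathcal N_2$, take an $\varepsilon^2/4$-net, double its elements, and clip them to $[-1,1]$. ∎

**Proof of Lemma 2.** We have $\|F_m\|_2\le1$. For $y\in B_x$, one projected step $p\mapsto p^+$ therefore satisfies
$$\|p^+-y\|_2^2\le\|p-y\|_2^2-\tfrac2MF_m(x,p)\cdot(y-p)+M^{-2}.$$
Summing over the $KM^2$ steps gives
$$E_{p\sim Q_m(x)}F_m(x,p)\cdot(y-p)\le1/M\qquad\text{for all }y\in B_x.\tag{2}$$

Fix a test and put $\lambda=1/32$. Let $V_m=E_{p\sim Q_m(X_m)}\psi(X_m,p)^2$. Then $|Z_m|\le2$ and $Z_m^2\le2V_m$.

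Write $E_m$ for expectation given the earlier users, including the draw of $p$. Let $\bar Z_m=E_mZ_m$ and $\bar V_m=E_mV_m$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$E_me^{\pm\lambda Z_m}\le1\pm\lambda\bar Z_m+\lambda\bar V_m/16.\tag{3}$$
We also have
$$|\psi\,(\eta_k-\eta_k')|\le\psi^2/16+4(\eta_k-\eta_k')^2.\tag{4}$$
Together these yield
$$E_me^{\lambda Z_m}\le1+\lambda E_m[\psi\,(\eta_k'-p_k)]+4\lambda\rho^2.$$

Average this over $\omega_m$, apply (2) with $y=\eta'(x)$, and iterate over $m$. We obtain
$$E\sum_{\mathcal F}\exp\Big(\lambda\sum_mZ_m\Big)\le|\mathcal F|\exp\big(\lambda(1+4M\rho^2)\big).$$
By the other sign in (3), each test has
$$E\exp\Big(\lambda\sum_m(\bar Z_m-\bar V_m/16-Z_m)\Big)\le1.$$
Markov's inequality and a union bound show that, with probability at least $1-\beta$, every test satisfies
$$\sum_m(\bar Z_m-\bar V_m/16)\le1+4M\rho^2+64\log(2|\mathcal F|/\beta).$$
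The left side equals $M\big(E[\psi\,(Y_k-P_k)]-\frac3{16}E\psi^2\big)$. ∎

### A.2 Main Proof

**Proof of Theorem 3.** Here $\rho=0$. In part (a), $\log|\mathcal F|\le C\Lambda$. Part (b) adds at most $C\Lambda+C\varepsilon^{-1}\log(1/\varepsilon)$. By Lemma 2, with probability at least $1-\beta$, every test satisfies
$$E[\psi\,(Y_k-P_k)]\le\tfrac12E\psi^2+C\varepsilon^2.\tag{5}$$
We use only (5) from now on.

Fix $w$ and let $r=w\cdot(Y-P)\in[-1,1]$. Averaging (5) over $k\sim w$ replaces $Y_k-P_k$ by $r$. Write $\mathbf 1_g=\mathbf 1\{G=g\}$.

*Calibration.* The tests T1 give $E[\mathbf 1_g\chi(\nu,P)r]\le C\varepsilon$ for all $\nu\in\mathcal I$ and $\chi\in\mathcal N_1$. By Lemma 1(b), $E[\mathbf 1_gT\phi(\nu,P)r]\le C\varepsilon$ for all $|\phi|\le1$.

Since $\xi$ is independent of $(G,Y,P)$, Lemma 1(a) now gives
$$E[\mathbf 1_g\phi(w\cdot P+\xi)r]\le C\varepsilon.$$
Therefore
$$\mathrm{ECE}(w)=\sum_g\sup_{|\phi|\le1}E[\mathbf 1_g\phi(w\cdot\tilde S)(r-\xi)]\le C\varepsilon+E|\xi|\le C\varepsilon.$$

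*Accuracy.* Let $u=w\cdot(S-P)$, and draw $\nu'\sim\mathrm{Multinomial}(d,w)$. The function in T2 then has mean $u$ and second moment at most $u^2+1/d$. Averaging (5) gives $2E[ur]\le Eu^2+C\varepsilon^2$. Hence
$$\mathrm{Loss}(w)=E\xi^2+Er^2-E(r-u)^2\le C\varepsilon^2.$$
This proves (a).

*Part (b).* Let $\phi(t)=E(r\mid w\cdot\tilde S=t,G=g)$. The tests T3 and Lemma 1(b) give
$$E[\mathbf 1_gT\phi(\nu,P)r]\le\tfrac12E[\mathbf 1_g(T\phi(\nu,P))^2]+C\varepsilon^2.$$
Each $\kappa_{\nu,s}$ is a probability density, so $(T\phi)^2\le T(\phi^2)$. Sum against $\pi_w$ and apply Lemma 1(a) on both sides:
$$E[\mathbf 1_g\phi(w\cdot\tilde S)^2]=E[\mathbf 1_g\phi(w\cdot\tilde S)r]\le\tfrac12E[\mathbf 1_g\phi(w\cdot\tilde S)^2]+C\varepsilon^2.$$
Since $f_w-w\cdot\tilde S=E(r-\xi\mid w\cdot\tilde S,G)$, this gives $\mathrm{TCE}(w)\le C\varepsilon$.

For the last claim, clipping lets us assume $0\le f\le1$. Let $\xi'$ be an independent copy of $\xi$, and put $u=f(w\cdot S+\xi',G)-w\cdot P$.

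In each group $g$, apply T4 with the element of $\mathcal N_2$ that approximates $Tf(\cdot,g)$. Average over $\nu'\sim\mathrm{Multinomial}(d,w)$ and sum against $\pi_w$. Jensen's inequality and Lemma 1(a) give, as above, $2E[ur]\le Eu^2+C\varepsilon^2$. This is $Er^2\le E(r-u)^2+C\varepsilon^2$. Adding $E\xi^2$ finishes the proof. ∎

**Proof of Theorem 4.** It suffices to establish (5) for T1 and T2 with a deterministic $P=p(X)$.

Round each score down to a multiple of $\varepsilon^2$. This changes the baseline squared error by at most $2\varepsilon^2$ at every weight. We may therefore assume that $X$ takes finitely many values $x$, with probabilities $\mu_x$.

Let $L=\log(1/\varepsilon)$. Use two independent samples, each of size $M\ge C\Lambda L/\varepsilon^2$.

*Step 1: the boxes.* In the first sample, let $N_x$ be the count at $x$ and $\hat\eta(x)$ the mean outcome. Set
$$B_x=\{p\in[0,1]^K:\|p-\hat\eta(x)\|_\infty\le\sqrt{L/N_x}\}.$$
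This is taken to be the whole cube when $N_x\le L$. Let $\ell_x$ be the longest side of $B_x$.

Call $x$ *bad* if $M\mu_x>16L$ and $N_x<M\mu_x/2$, and *good* otherwise. By Chernoff's bound, each $x$ is bad with probability at most $\varepsilon^2$. So with probability at least $0.99$, the bad values have total mass at most $100\varepsilon^2$.

A good $x$ has $M\mu_x\le16\max(N_x,L)$. Hence
$$\mu_x\ell_x^2\le\sigma^2:=64L/M,\qquad\text{where }\sigma^2\Lambda\le\varepsilon^2.\tag{6}$$

Put $W_{x,k}=N_x(\eta_k(x)-\eta_k'(x))^2$. Given the counts, Hoeffding's inequality yields $\Pr(W_{x,k}>t)\le2\varepsilon^2e^{-2t}$. Thus $Ee^{W_{x,k}}\le1+2\varepsilon^2$.

For fixed $k$, these variables are conditionally independent over the at most $M$ observed values. So with probability at least $0.99$,
$$\sum_xW_{x,k}\le2M\varepsilon^2+\log(100K)\quad\text{for all }k.$$
We have $\eta'(x)=\eta(x)$ when $N_x\le L$. Every other good $x$ has $\mu_x\le16N_x/M$. It follows that $\rho^2\le C\varepsilon^2$.

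*Step 2: freezing the randomness.* Apply Lemma 2 to the second sample, with these boxes and $\beta=0.01$. Let $Q(x)$ be the resulting law of $P$ given $X=x$, and write $E_Q$ for expectation under it. Draw $p(x)\sim Q(x)$ once, independently for each $x$.

Bad values contribute $O(\varepsilon^2)$ to each sum below, so we need only control the good ones.

For a test of type T1, put $h=\psi\,(\eta_k'-p_k)$. Since $|\psi|\le\varepsilon$, Lemma 2 gives $E_Qh\le C\varepsilon^2$. The summand $\mu_xh(x,p(x))$ is bounded in absolute value by $\varepsilon\mu_x\ell_x$. By (6), the squares of these bounds sum to at most $\varepsilon^2\sigma^2$.

Hoeffding's inequality and a union bound show that, with probability at least $0.99$, freezing changes each $Eh$ by at most $C\varepsilon\sigma\sqrt\Lambda+C\varepsilon^2\le C\varepsilon^2$. Replacing $\eta'$ by $\eta$ costs at most $\varepsilon\rho$. This proves (5) for T1.

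For a test of type T2, put $h=\psi\,(\eta_k'-p_k)-\frac38\psi^2$ and $v_x=E_Q(\psi^2\mid X=x)$. Lemma 2 and (4) give
$$E_Qh\le-\tfrac18\sum_x\mu_xv_x+C\varepsilon^2.\tag{7}$$
At any two points of $B_x$, we have $|\psi-\psi'|\le\ell_x$ and $|h-h'|\le2\ell_x(|\psi|+|\psi'|)$. Under $Q(x)$, therefore, $h$ has variance at most $8\ell_x^2v_x$ and range at most $4\ell_x(\sqrt{v_x}+\ell_x)$.

Let $\lambda=1/(64\sigma^2)$. We claim that every good $x$ satisfies
$$\log E_{Q(x)}e^{\lambda\mu_x(h-E_{Q(x)}h)}\le8\lambda^2\mu_x^2\ell_x^2v_x\le\lambda\mu_xv_x/8.$$
If $\ell_x^2\le v_x$, the first inequality is Hoeffding's lemma. Otherwise the exponent is at most $8\lambda\sigma^2\le1$ in absolute value, and we use $e^z\le1+z+z^2$. The second inequality follows from (6).

So with probability at least $0.99$, for all tests of type T2,
$$\sum_{x\text{ good}}\mu_x\big(h(x,p(x))-E_{Q(x)}h\big)\le\tfrac18\sum_x\mu_xv_x+C\sigma^2\Lambda.$$
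Together with (7), this gives $Eh(X,p(X))\le C\varepsilon^2$. Applying (4) once more yields (5). The five failure probabilities sum to $0.05$. ∎

Since $\mathrm{PP}\le\mathrm{ECE}$, applying Theorems 3(a) and 4 with $\varepsilon/C$ in place of $\varepsilon$ proves the upper bounds in Theorem 1(a) and (c).

## B Proof of the Lower Bounds

### B.1 Supporting results

**Proof of Lemma 3.** For a fixed transformation, the law of $(V,U,G,\tilde S)$ does not depend on $\theta$. If $D_k\notin L^2$, the loss at $\mathbf e_k$ is infinite. Otherwise (1) gives
$$\mathrm{Loss}(\mathbf e_k)=ED_k^2-2\delta E[G\theta_VD_k].\tag{8}$$

Put $u_k(v)=E(GD_k\mid V=v)/\|D_k\|_{L^2}$, with $u_k=0$ if the norm is zero or infinite. Then $\sum_vu_k(v)^2\le N$, and $u_k$ is determined by the output of the procedure. Let $\mathcal E$ be the event
$$\max_{k\le K_0}\frac1N\sum_v\theta_vu_k(v)>\frac1{80}.$$

Consider a reference experiment in which $\theta$ is uniform but every training sign $\zeta$ has mean zero. There the output is independent of $\theta$. Hoeffding's inequality gives $\Pr_0(\mathcal E)\le K_0e^{-N/12800}$.

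The Kullback–Leibler divergence of the true experiment from the reference is at most $M(4\delta)^2$. The data-processing inequality therefore gives
$$\Pr(\mathcal E)\le\frac{16M\delta^2+\log2}{N/12800-\log K_0}\le\frac{17c_0}{1/12800-c_0}<\frac14.$$

Outside $\mathcal E$, equation (8) and $\mathrm{Loss}(\mathbf e_k)\le\varepsilon^2$ imply $\|D_k\|_{L^2}^2\le\varepsilon^2+\varepsilon\|D_k\|_{L^2}$. Hence $\|D_k\|_{L^2}\le2\varepsilon$. ∎

**Proof of Lemma 4.** Let $W=w\cdot S+\delta G\theta_V$. Since $\tilde S$ and $\zeta$ are independent given $(V,U,G)$, we have $E(w\cdot Y\mid\mathcal A)=E(W\mid\mathcal A)$.

The variable $\hat W=w\cdot\tilde S+\delta G\hat\theta$ is $\mathcal A$-measurable, and $E|W-\hat W|\le\delta/20+2\delta/400$. Therefore
$$E|E(w\cdot Y\mid\mathcal A)-W|\le2E|W-\hat W|\le0.11\,\delta.\tag{9}$$

Now couple two records that share the same $V$. The first has $(G,U)=(\theta_V,-1)$ and the second has $(G,U)=(-\theta_V,+1)$. Each type has probability $1/4$ in the population. The first record has an original composite lower by $\delta$, but a value of $W$ higher by $\delta$.

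Chebyshev's inequality gives $\Pr(|w\cdot D|\ge\delta/2)\le1/100$. So with probability at least $0.96$, both coupled composites move by less than $\delta/2$, and their order is preserved. In that case a nondecreasing $f$ makes total absolute error at least $\delta$ on the pair. Hence
$$E|W-f(w\cdot\tilde S)|\ge0.24\,\delta.$$
Subtracting (9) leaves $0.13\,\delta\ge5\varepsilon$. ∎

**Proof of Lemma 5.** We give one construction for each term of $\Lambda$.

*First term.* Space the first coordinates of the points $3\delta$ apart in $[3/8,5/8]$. This gives $N\ge c/\varepsilon$ points that are separable on $K_0=1$ coordinate. The condition $\log2\le c_0N$ holds for small $\varepsilon_0$.

If $K$ is bounded by an absolute constant, then $\Lambda\le C/\varepsilon$ and we are done. Assume from now on that $K$ exceeds a large absolute constant.

*An embedding.* Fix $q\ge1$, and let $H_1,\dots,H_{64q}$ be independent uniform vectors in $\{\pm1\}^q$. Khintchine's inequality gives $E|H_b\cdot y|\ge1/2$ for unit vectors $y$. Symmetrization and contraction give
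$$E\sup_{\|y\|_2=1}\Big(E|H_1\cdot y|-\frac1{64q}\sum_b|H_b\cdot y|\Big)\le2\sqrt{\frac q{64q}}=\frac14.$$
So we can fix vectors $H_b$ with $\frac1{64q}\sum_b|H_b\cdot y|\ge\|y\|_2/4$ for all $y$.

The left side is the support function of the convex set $\{\frac1{64q}\sum_b\alpha_bH_b:|\alpha_b|\le1\}$. This set therefore contains the Euclidean ball of radius $1/4$. In particular, it contains $z/(4\sqrt q)$ for every $z\in[-1,1]^q$.

*Second term.* Let $d_0=\lfloor(216\,\delta)^{-2}\rfloor$, and put
$$q=\min\{\lfloor K/128\rfloor,d_0\},\qquad \ell=\Big\lfloor\log_2\frac K{64q}\Big\rfloor,\qquad r=1+\Big\lfloor\log_{16}\frac{d_0}q\Big\rfloor.$$
Index the first $K_0=64q\,2^\ell\le K$ coordinates by pairs $(b,\sigma)$, with $b\le64q$ and $\sigma\in\{\pm1\}^\ell$. Index $N=q\ell r$ points by triples $(a,i,j)$, with $1\le a\le q$, $1\le i\le\ell$ and $0\le j<r$. Define
$$s_{a,i,j}(b,\sigma)=\tfrac12+\tfrac18\,4^{-j}H_b(a)\,\sigma_i.$$
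Set all other coordinates to $1/2$.

Given $z\in[-1,1]^{q\times\ell}$, use the embedding to choose $\alpha_{b,i}\in[-1,1]$ with
$$\frac1{64q}\sum_b\alpha_{b,i}H_b(a)=\frac{z_{a,i}}{4\sqrt q}.$$
The numbers
$$w(b,\sigma)=\frac1{64q}\prod_{i=1}^\ell\frac{1+\sigma_i\alpha_{b,i}}2$$
form a vector in $\mathcal W$, and
$$w\cdot s_{a,i,j}=\frac12+\frac{4^{-j}z_{a,i}}{32\sqrt q}.$$

Given $\theta$, put $t_{a,i,j}=(1+\theta_{a,i,j})/2$ and choose
$$z_{a,i}=160\,\delta\sqrt q\,\sum_{j<r}t_{a,i,j}4^j.$$
Since $q\,16^{r-1}\le d_0$, we have $|z_{a,i}|\le54\,\delta\sqrt q\,4^r\le1$. For the corresponding $w$,
$$\frac{w\cdot s_{a,i,j}-1/2}{5\delta}\in4\mathbb Z+t_{a,i,j}+[0,\tfrac13].$$
Points with different signs thus have composites at least $10\delta/3$ apart. The points are separable.

Finally, $\log(2K_0)=\log(128q)+\ell\log2\le c_0N$ once $q$ exceeds an absolute constant. Also,
$$N\ge c\min(K,d_0)\log\Big(1+\frac{\max(K,d_0)}{\min(K,d_0)}\Big)\ge c\log\binom{K+\lceil\varepsilon^{-2}\rceil}K.$$
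The larger of the two constructions has $N\ge c\Lambda$. ∎

### B.2 Main Proof

**Lower bound in Theorem 1(a).** Take the points of Lemma 5. Suppose a procedure succeeds with $M\le c_0N/\delta^2$ users.

Since $2/3+3/4>1$, Lemma 3 provides a sign vector $\theta$ and an $\varepsilon$-fair output with $\|D_k\|_{L^2}\le2\varepsilon$ for all $k\le K_0$. Let $w$ separate $\theta$. Then $\|w\cdot D\|_{L^2}\le2\varepsilon=\delta/20$.

Let $\hat\theta=\theta_v$ for an index $v$ that minimizes $|w\cdot s_v-w\cdot\tilde S|$. This guess is correct whenever $|w\cdot D|<\delta$, so it errs with probability at most $1/400$. Lemma 4 with $\mathcal A=\sigma(w\cdot\tilde S,G)$ gives $\mathrm{PP}(w)\ge5\varepsilon$, a contradiction. Hence $M^*\ge c\Lambda/\varepsilon^2$. ∎

**Proof of Theorem 1(b).** Take a maximal set of points in $[3/8,5/8]^K$ at mutual Euclidean distance at least $3\delta\sqrt K$. A ball of that radius has volume at most $(3\delta\sqrt{2\pi e})^K$, so $N\ge(50\delta)^{-K}$. For small $\varepsilon_0$, we have $\log(2K)\le c_0N$.

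Suppose a procedure succeeds with $M\le c_0N/\delta^2$ users. Lemma 3 with $K_0=K$ provides $\theta$ and a successful output with $\|D_k\|_{L^2}\le2\varepsilon$ for all $k$.

The point $s_v$ nearest to $\tilde S$ is $s_V$ whenever $\|D\|_2<\delta\sqrt K$. By Markov's inequality, this fails with probability at most $1/400$. So $\theta_V$ can be read from $\tilde S$ with that error probability.

If the transformation is deterministic, then $\tilde S$ has finite range. Finitely many proper linear subspaces cannot cover $\mathcal W$, so some $w\in\mathcal W$ is injective on that range. For this $w$ we have $\sigma(w\cdot\tilde S,G)=\sigma(\tilde S,G)$. Lemma 4 gives $\mathrm{PP}(w)\ge5\varepsilon$.

If joint calibration is required instead, apply Lemma 4 with $\mathcal A=\sigma(\tilde S,G)$, $w=\mathbf e_1$ and $f(t)=t$. It gives $E|E(Y_1\mid\tilde S,G)-\tilde S_1|\ge5\varepsilon$.

Both cases are contradictions. Hence $M>c_0\delta^{-2}(50\delta)^{-K}\ge(c/\varepsilon)^{K+2}$. ∎

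## C Proof of Other Results

**Proof of Proposition 1.** Assume (i). For each $j\ge0$, the function $w\mapsto E[(w\cdot S)^j\,w\cdot(Y-S)]$ is a homogeneous polynomial. It vanishes on an open cone, so it vanishes identically.

This is (iii) for $\Phi(s)=(w\cdot s)^{j+1}$. These powers and the constants span all polynomials, and polynomials are dense in $C^1([0,1]^K)$. So (iii) holds.

Taking $\Phi(s)=\varphi(w\cdot s)$ in (iii) shows that $w\cdot(Y-S)$ is orthogonal to every continuous function of $w\cdot S$. This is (ii), and (ii) implies (i). ∎

**Proof of Theorem 2.** Let $a_{g,w}=E\hat a_{g,w}$ and $b_{g,w}=E\hat b_{g,w}$. Then $b_{g,w}$ is the joint density of $(w\cdot\tilde S,G)$, and $a_{g,w}/b_{g,w}$ is the conditional mean of $w\cdot Y$. Thus
$$\mathrm{PP}(w)=\inf_f\sum_g\int|a_{g,w}-f\,b_{g,w}|,$$
where clipping allows us to take $0\le f\le1$. It follows that
$$|\widehat{\mathrm{PP}}(w)-\mathrm{PP}(w)|\le\sum_g\big(\|\hat a_{g,w}-a_{g,w}\|_{L^1}+\|\hat b_{g,w}-b_{g,w}\|_{L^1}\big).$$

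Let $\hat E$ denote averaging within each user and then across users. Write the $L^1$ norm as a supremum over $|\phi|\le1$ and apply Lemma 1. For every $w$,
$$\|\hat a_{g,w}-a_{g,w}\|_{L^1}\le4\varepsilon^2+4\max_{k\le K,\ \nu\in\mathcal I,\ \chi\in\mathcal N_1}\big|(\hat E-E)[\mathbf 1_gY_k\,\chi(\nu,S)]\big|.$$
The same bound holds for $b_{g,w}$ with $Y_k$ replaced by one.

There are at most $e^{C\Lambda}$ terms in these maxima. Each is a centered average of $M$ independent variables in $[-1,1]$, whatever the dependence within a user. Hoeffding's inequality makes all of them at most $\varepsilon/32$ with probability at least $1-\beta$. The total error is then at most $16\varepsilon^2+\varepsilon/2\le\varepsilon$. ∎
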